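\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Om}{\overline{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand*\dx{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fl}{Fl}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{One Hidden Species Makes Physically Consistent\\ Reaction-Diffusion Models Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned reaction terms can be constrained so that every candidate reaction-diffusion (RD) system is well-posed and preserves non-negativity. We study which dynamics such models can reproduce when the diffusion coefficients are prescribed and only the reaction is learned. We prove that one unobserved species of arbitrarily small concentration makes them universal. In dimension at most three, consider any continuous evolution law of $N$ species which respects the symmetries of the Neumann problem and reduces to an ordinary differential equation on constant states. It is a limit of autonomous, spatially homogeneous RD systems with $N+1$ species, uniformly on compact sets of initial data and bounded time intervals. The diffusion coefficients are fixed in advance and may be any positive numbers that are not all equal. In every dimension, and on non-constant data, one hidden species with such coefficients approximates everything that arbitrarily many hidden species with arbitrary coefficients can. The number one is optimal. In particular, physical consistency and agreement with data at any positive tolerance do not restrict the diffusion coefficients once a trace species may be present.
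\end{abstract}

\noindent\textbf{\textit{MSC Codes:}} 35K57, 41A65, 35R30, 93B05, 93B30

\section{Introduction}
Data-driven modeling with partial differential equations usually fixes the form of the equation and learns one of its terms. For reaction-diffusion (RD) systems, Holler and Morina \cite{HM} have shown how to do this without leaving the physically meaningful models. They modify a class of parameterized reaction terms, such as neural networks, so that each resulting system is globally well-posed and preserves non-negativity, and they prove convergence of a learning scheme within the modified class.

Their convergence theorem assumes that the data solve an RD system for the observed species. In an experiment this is hard to verify, since some species may be unobserved and transport need not be Fickian. Their numerical study also finds large errors in the diffusion coefficients, although the states are fitted to within one percent. Both points lead to one question: \emph{which dynamics can a physically consistent RD model reproduce if its diffusion coefficients are fixed and only its reaction is adjusted?} The answer determines what can be learned with such models, and what a good fit says about the underlying mechanism.

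We address this question for the smallest possible enlargement of the model. Besides the observed species $u=(u_n)_{n=1}^N$ we admit one hidden species $v$, which is initially absent:
\begin{equation}\label{RD}\tag{RD}
\begin{aligned}
\partial_tu_n&=d_n\Delta u_n+f_n(u,v), & u_n(0)&=u_{0,n},\qquad n=1,\dots,N,\\
\partial_tv&=d_{N+1}\Delta v+f_{N+1}(u,v),\qquad & v(0)&=0.
\end{aligned}
\end{equation}
The system is posed in a smooth bounded domain $\Omega\subset\R^d$ with homogeneous Neumann conditions. The reaction $f$ does not depend on $t$, $x$ or $u_0$. We show that \eqref{RD} is universal as soon as $d_1,\dots,d_{N+1}>0$ are not all equal. For example, systems of \emph{two} species with diffusion coefficients $1$ and $1.01$ approximate the solution operators of the Cahn-Hilliard equation and of the porous medium equation. On non-constant data they also approximate the dynamics of one observed species in any RD network, however large.

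The difficulty is the lack of memory. A nonlinear, nonlocal law is naturally computed with many auxiliary fields, a clock that orders the operations, and fast diffusion that transports information. None of these is available in \eqref{RD}. We therefore let $v$ run as a clock and store a second field in its very small spatial lag. The observed species read this lag through the difference of the diffusion coefficients. All further memory is provided by small oscillations of the observed species themselves.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item \textit{Universality with one hidden species} (Theorem~\ref{thm:main}). Every evolution law satisfying a necessary symmetry condition \eqref{S} and a condition \eqref{H} on constant states is a uniform limit of systems \eqref{RD} with prescribed diffusion coefficients and $v\to0$. For non-negative laws the reactions can be taken from the class of \cite{HM}. For $d\le3$, condition \eqref{S} is equivariance under the symmetries of the Neumann problem (Proposition~\ref{prop:sym}).
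\item \textit{Optimal number of species} (Corollary~\ref{cor:collapse}, Remark~\ref{rem:zero}). In every dimension and on non-constant data, neither further hidden species nor other diffusion coefficients enlarge the set of limits. Without a hidden species universality fails.
\item \textit{Nonlocal dynamics from local kinetics} (Lemma~\ref{lem:gadget}, Proposition~\ref{prop:all}). The flow of any vector field built from the heat semigroup and pointwise nonlinearities can be followed by \eqref{RD} in arbitrarily short time. This is the core of the proof.
\item \textit{Consequence for model learning} (Corollary~\ref{cor:D}). Any compact family of experiments on an RD system is reproduced to any accuracy by a physically consistent system with one trace species and arbitrarily chosen diffusion coefficients of the observed species.
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:related} reviews related work and Section~\ref{sec:laws} fixes the setting. Section~\ref{sec:dynamics} develops the operations that one hidden species can perform, and Section~\ref{sec:univ} derives the main result. Appendix~\ref{app:sym} proves Proposition~\ref{prop:sym}, and Appendix~\ref{app:lit} states the results we use from the literature.

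\section{Related work}\label{sec:related}
\noindent\textbf{Learning and identifiability.} The framework of \cite{HM} builds on \cite{MH}. Both works approximate the reaction term as a function, under a control of its Lipschitz constant. Identifiability of parameters in parabolic equations is studied in \cite{SB}, and that of unknown functions in differential equations in \cite{LBB}. We study instead the closure of the set of solution operators.

\medskip\noindent\textbf{Reaction-diffusion approximation.} The closest earlier results approximate particular equations by RD systems with auxiliary species. They cover cross-diffusion \cite{IMN}, degenerate diffusion \cite{Mur}, semilinear wave equations \cite{NY} and equations with a convolution term \cite{NTY,IT}. Each construction is tailored to its target, and the diffusion coefficients are part of the design. In \cite{NTY,IT} the number of auxiliary species grows with the accuracy and their diffusion coefficients tend to infinity. Complicated finite-dimensional dynamics are realized in scalar and two-component parabolic problems in \cite{Pol,Vak} by means of space-dependent terms. Well-stirred chemical networks with many auxiliary species approximate arbitrary ordinary differential equations \cite{DQOP}. In the present work the number of species and all diffusion coefficients are fixed independently of the target and of the accuracy.

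\medskip\noindent\textbf{Universal approximation and control.} Universality theorems for neural operators, such as \cite{LLS,CHT}, use an unrestricted number of channels. In finite dimension, universality at bounded width is known for deep networks \cite{KL}, and added variables are used to increase the expressivity of neural differential equations \cite{DDT}. Generating new directions by fast controls and Lie brackets is the classical method of geometric control theory. Its use for many initial states at once follows \cite{AS}. The storage device of Lemma~\ref{lem:store} is amplitude modulation with a square-law detector. Appendix~\ref{app:sym} adapts to the Neumann problem the link between Laplacian algebras and equidistant decompositions developed for spheres in \cite{MR}.

\section{Evolution laws and physically consistent classes}\label{sec:laws}
Let $\Omega\subset\R^d$ be bounded, open and connected with $\mathcal C^\infty$ boundary. We set $Z=\mathcal C(\Om)^N$ with norm $\|u\|=\max_{n,x}|u_n(x)|$, identify $\R^N$ with the constant states, and write $\langle u\rangle$ for the spatial mean and $\one=(1,\dots,1)$. We denote the Neumann heat semigroup by $P_t$ and its kernel by $p_t$, and set $P_{Dt}u=(P_{d_nt}u_n)_{n=1}^N$. A \emph{spectral projection} $\Pi$ is the orthogonal projection onto the Neumann eigenfunctions with eigenvalue below some positive threshold. Such operators act on $Z$ componentwise.

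Following \cite{HM}, a reaction term is \emph{physically consistent} if it is locally Lipschitz continuous, quasipositive, of at most quadratic growth, and controls the mass. Here quasipositivity means $f_n(z)\ge0$ for $z\ge0$ with $z_n=0$, and mass control means $\sum_nf_n(z)\le K_0+K_1\sum_nz_n$ for $z\ge0$. Let $\chi$ be a transition function, i.e., a smooth function decreasing from $1$ to $0$ on a compact subinterval of $]0,\infty[$ and constant on either side. By \cite[Section 3]{HM}, for Lipschitz continuous $f$ the modification
\begin{equation}\label{mod}
\bar f_n(z)=\chi(z_n)\max(f_n(z),0)+(1-\chi(z_n))f_n(z)
\end{equation}
is physically consistent, and the corresponding system has a unique global non-negative solution for bounded non-negative data.

We first describe the operations on states that an RD system has at its disposal.

\begin{definition}[Heat expressions]
Let $\A$ be the smallest set of maps $Z\to\mathcal C(\Om)$ which contains the components $u\mapsto u_n$ and which, together with $a_1,\dots,a_k$, contains $P_sa_1$ for $s>0$ and $g(a_1,\dots,a_k)$ for $g\in\mathcal C^\infty(\R^k)$. Let $\overline\A$ be its closure under uniform convergence on bounded subsets of $Z$. We write $(u,x)\sim(u',x')$ if $a(u)(x)=a(u')(x')$ for all $a\in\A$.
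\end{definition}

Elements of $\A$ are smooth, with all derivatives bounded on bounded sets. Hence $\overline\A$ is closed under the $P_s$, under continuous functions of finitely many elements, and under substitution of elements of $\overline\A^N$ for $u$. By the Weierstrass theorem, the expressions that use only polynomials $g$ are dense in $\overline\A$. If $c$ is constant, the expression $P_1(|u-c|^2)$ shows that $(c,x)\sim(u',x')$ holds exactly if $u'=c$.

\begin{lemma}\label{lem:span}
With closures taken in the operator norm on $\mathcal C(\Om)$, the following holds.
\begin{enumerate}[label=\roman*)]
\item For $r,s>0$, the operator $P_s-P_r$ lies in the closed span of $\{\Delta^mP_r:m\ge2\}$.
\item The projection onto any Neumann eigenspace lies in the closed span of $\{P_t:t>0\}$. In particular, it preserves $\overline\A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the Hahn-Banach theorem. For a bounded linear functional $\Lambda$ on the space of operators, $\phi(t)=\Lambda(P_t)$ is bounded and real analytic on $]0,\infty[$ by Theorem~\ref{th:heat}. If $\Lambda$ annihilates the set in i), then $\phi^{(m)}(r)=0$ for $m\ge2$. So $\phi$ is affine, hence constant, and $\Lambda(P_s-P_r)=0$. If $\Lambda$ annihilates all $P_t$, the Dirichlet series $\phi(t)=\sum_je^{-\lambda_jt}\Lambda(\Pi_j)$ vanishes, and so do its coefficients.
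\end{proof}

\begin{definition}[Evolution law]
Let $K\subset Z$ be compact and $T>0$. An evolution law on $K$ is a continuous map $[0,T]\times K\ni(t,u)\mapsto\Psi_t(u)\in Z$ with $\Psi_0(u)=u$.
\end{definition}

No differential equation, locality or semigroup property is assumed. We impose two conditions.

\medskip\noindent\textbf{Symmetry.} A map $H:K\to Z$ satisfies condition \eqref{S} if for $u,u'\in K$ and $x,x'\in\Om$
\begin{equation}\label{S}\tag{$\mathcal S$}
(u,x)\sim(u',x')\quad\Longrightarrow\quad H(u)(x)=H(u')(x').
\end{equation}
An evolution law satisfies \eqref{S} if every $\Psi_t$ does.

\medskip\noindent\textbf{Homogeneous states.} An evolution law satisfies condition \eqref{H} if there is a continuous $F:[0,T]\times\R^N\to\R^N$, Lipschitz continuous in the second argument uniformly in the first, with
\begin{equation}\label{H}\tag{$\mathcal H$}
\Psi_t(c)=c+\int_0^tF(t',\Psi_{t'}(c))\dx t'\qquad\text{for all constant }c\in K.
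\end{equation}
This condition is void if $K$ contains no constant state.

\begin{lemma}\label{lem:SW}
A continuous map $H:K\to Z$ satisfies \eqref{S} if and only if it is a uniform limit on $K$ of elements of $\A^N$. Moreover, consider an RD system with Neumann conditions, a Lipschitz continuous reaction, non-negative diffusion coefficients, and any number of hidden species with fixed constant initial values. Then its observed part satisfies \eqref{S}.
\end{lemma}
\begin{proof}
The first claim is the Stone-Weierstrass theorem for the unital subalgebra of $\mathcal C(K\times\Om)$ given by $\A$. It implies that \eqref{S} is preserved by the $P_s$. Clearly \eqref{S} is also preserved by pointwise maps, time integrals and uniform limits. So it holds for the Picard iterates of the Duhamel formula and for their limit.
\end{proof}

Thus \eqref{S} is necessary for any approximation by RD systems. In the physical dimensions it has the expected meaning.

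\begin{proposition}\label{prop:sym}
Let $d\in\{2,3\}$ and let $u,u'\in Z$ be non-constant. Then $(u,x)\sim(u',x')$ if and only if there is an isometry $g$ of $\R^d$ with $g(\Omega)=\Omega$, $g(x)=x'$ and $u=u'\circ g$. For $d=1$ the same holds without the requirement $g(\Omega)=\Omega$, if $u$ and $u'$ are extended to $\R$ by repeated even reflection.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

For $d\in\{2,3\}$, condition \eqref{S} therefore says that constant states remain constant in space and that $\Psi_t(u\circ g)=\Psi_t(u)\circ g$ whenever $g$ is a symmetry of $\Omega$ and $u,u\circ g\in K$. If $\Omega$ has no symmetry and $K$ contains no constant state, \emph{every} evolution law satisfies \eqref{S} and \eqref{H}. On an arbitrary domain in these dimensions, both conditions hold for the Cahn-Hilliard, porous medium, Keller-Segel and cross-diffusion equations with no-flux conditions, on any $K$ on which they are uniquely solvable with continuous dependence in $Z$.

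\section{Dynamics generated by one hidden species}\label{sec:dynamics}
From now on $d\ge1$ is arbitrary, and $d_1,\dots,d_{N+1}>0$ are fixed and not all equal. We write $d_*=d_{N+1}$ and number the observed species so that $d_1\ne d_*$. We fix a smooth $\psi\ge0$ with support in $[1/4,3/4]$ and integral one, and set $\psi_\tau=\tau^{-1}\psi(\cdot/\tau)$.

\subsection{Programs and realizable vector fields}
A \emph{program} of length $\tau>0$ is a smooth, bounded and Lipschitz continuous $f:\R^{N+1}\to\R^{N+1}$ with $f_{N+1}>0$, such that $f(u,v)=(0,1)$ whenever $v$ lies outside a compact interval $J\subset\,]0,\tau[$. We call $J$ the active zone.

\begin{definition}[Attainable maps]\label{def:att}
Let $K\subset Z$ be compact and $T,r\ge0$. A continuous map $\Phi:K\to Z$ is $(T,r)$-attainable on $K$ if for every $\epsilon>0$ there is a program of length $\tau$, with $|\tau-T|<\epsilon$, such that for all $u_0\in K$ the solution of \eqref{RD} satisfies
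\begin{enumerate}[label=\roman*)]
\item $\|u(\tau)-\Phi(u_0)\|<\epsilon$,
\item $\|v(t)-t\|<\epsilon$ for $0\le t\le\tau$, and $v(\tau,\cdot)>\max J$,
\item $\|u(t)-u_0\|<r+\epsilon$ for $0\le t\le\tau$.
\end{enumerate}
\end{definition}

Here $T$ is the duration and $r$ bounds the excursion of the observed state. If $\Phi_k$ is $(T,r_k)$-attainable, $\Phi_k\to\Phi$ uniformly on $K$ and $r_k\to r$, then $\Phi$ is $(T,r)$-attainable.

\begin{lemma}[Concatenation]\label{lem:concat}
Let $K_0$ be compact, and for $1\le j\le m$ let $\Phi_j$ be $(T_j,r_j)$-attainable on $K_{j-1}$, where $K_j=\Phi_j(K_{j-1})$. For $u_0\in K_0$ set $u^0=u_0$ and $u^j=\Phi_j(u^{j-1})$. For every $\epsilon>0$ there are times $0=\tau_0<\dots<\tau_m$ with $|\tau_j-\sum_{i\le j}T_i|<\epsilon$ and a program of length $\tau_m$ such that, for all $u_0\in K_0$, i) and ii) hold for $\Phi_m\circ\dots\circ\Phi_1$, and
\[
\|u(t)-u^{j-1}\|<r_j+\epsilon\qquad\text{for }\tau_{j-1}\le t\le\tau_j.
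\]
In particular, the composition is $(\sum_jT_j,r)$-attainable with $r=\max_{j,u_0}(r_j+\|u^{j-1}-u_0\|)$.
\end{lemma}
\begin{proof}
We use induction on $m$, choosing the later programs first. Let $f'$ be a program as asserted for $\Phi_2,\dots,\Phi_m$ on $K_1$, with active zone $J'$. The asserted inequalities are strict and hold on compact sets. By continuous dependence there is $0<\epsilon'<\min(\epsilon,\min J')$ such that they persist if the initial state $(u^1,0)$ is perturbed by less than $\epsilon'$. We take $\epsilon'$ also smaller than the slack in the inequalities for the times.

Let $f''$ be a program for $\Phi_1$ with tolerance $\epsilon'$, length $\tau_1$ and active zone $J''$. Define $f=f''$ for $v\le\tau_1$ and $f(u,v)=f'(u,v-\tau_1)$ for $v\ge\tau_1$. Up to time $\tau_1$ we have $v<\tau_1+\epsilon'$, so $\tau_1+J'$ is not reached. Afterwards $v>\max J''$, because $\min_xv$ is non-decreasing by the maximum principle. Hence from time $\tau_1$ on, $(u,v-\tau_1)$ solves the system with reaction $f'$, starting within $\epsilon'$ of $(u^1,0)$.
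\end{proof}

A \emph{vector field} is a map $G:Z\to Z$ which is Lipschitz continuous on bounded sets. Its local flow is denoted by $e^{tG}$.

\begin{definition}[Realizable vector fields]
A vector field $G$ is realizable if the following holds for every ball $B\subset Z$ and $\vartheta>0$. For all sufficiently small $|h|$ there is a continuous $\Phi_h:B\to Z$, $(0,\vartheta)$-attainable on each compact subset of $B$, with $\|\Phi_h(u)-u-hG(u)\|\le\vartheta|h|$ on $B$.
\end{definition}

\begin{lemma}\label{lem:calc}
\begin{enumerate}[label=\roman*)]
\item The realizable fields form a vector space. A vector field which is a limit of realizable fields, uniformly on bounded sets, is realizable.
\item If $G$ is realizable and $e^{tG}$ is defined on a compact set $K$ for $0\le t\le h$, then $e^{hG}$ is $(0,r)$-attainable on $K$ with $r=\max_{u\in K,\,0\le t\le h}\|e^{tG}u-u\|$.
\item If $X,Y$ are realizable and smooth, with derivatives bounded on bounded sets, then $[Y,X]=DX\cdot Y-DY\cdot X$ is realizable.
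\item For smooth $g:\R^N\to\R^N$ the pointwise field $u\mapsto g(u)$ is realizable.
\end{enumerate}
\end{lemma}
\begin{proof}
i) For a sum, compose the two maps $\Phi_h$, taking the second on a larger ball. The error is at most $2\vartheta|h|+O(h^2)$, and the excursion is $\vartheta+O(|h|)$ by Lemma~\ref{lem:concat}. Multiples and limits are immediate from the definition.

ii) Let $B$ contain a neighborhood of radius one of all trajectories. By the discrete Gr\"onwall inequality, the iterates $(\Phi_{h/m})^j$, $j\le m$, differ on $K$ from $e^{jhG/m}$ by at most $C(\vartheta+1/m)$, where $C$ depends only on $G$, $B$ and $h$. Apply Lemma~\ref{lem:concat}, and let $m\to\infty$ and then $\vartheta\to0$.

iii) For $t=\sqrt h$ we have $e^{-tX}e^{-tY}e^{tX}e^{tY}=\mathrm{id}+h[Y,X]+O(h^{3/2})$ uniformly on $B$. This map is $(0,O(\sqrt h))$-attainable by ii) and Lemma~\ref{lem:concat}. For $h<0$ exchange $X$ and $Y$.

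iv) We may cut off $g$ outside a large ball. For the program $f=(h\psi_\tau(v)g(u),1)$ we have $v=t$. Let $U'=h\psi_\tau(t)g(U)$ with $U(0)=u_0$. If $u_0$ ranges over a compact set, then $U(t)$ and $g(U(t))$ range over compact sets independent of $\tau$, on which $P_{Dt}\to I$ uniformly as $t\to0$. So $U$ satisfies the Duhamel formula for $u$ on $[0,\tau]$ up to an error $o(1)$ as $\tau\to0$. Since $\int\psi_\tau=1$, Gr\"onwall's inequality gives $u-U=o(1)$. Hence $\Phi_h=e^{hg}$ is $(0,|h|\|g\|_\infty)$-attainable.
\end{proof}

\subsection{A nonlocal operation}
The next lemma is the only place where $d_1\ne d_*$ is used. We write $\Fl^\alpha_t$ for the flow of a vector field $\alpha$ on $\R$.

\begin{lemma}\label{lem:gadget}
Let $s,\delta>0$, $\theta\in\R$ and $g\in\mathcal C^\infty(\R^N)$. Set $\alpha(y)=\cos^2(y/\delta+\theta)$ and $q(u)=(P_s-I)g(u)$. Then the map
\[
\Phi(u)(x)=\big(\Fl^\alpha_{q(u)(x)}(u_1(x)),\,u_2(x),\dots,u_N(x)\big)
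\]
is $(0,2\delta+\max_K\|q\|)$-attainable on every compact $K\subset Z$.
\end{lemma}

The program has four stages. It writes $g(u)$ into the lag $v-t$, compresses $u_1$ towards a grid of mesh $\pi\delta$, adds a tiny multiple of $q$ computed from the lag, and undoes the compression. The last stage amplifies the tiny signal to order one.

\begin{proof}
We may assume that $g$ has compact support. Fix $\epsilon>0$.

\emph{Step 1: The program.} For $t_0>0$ let
\[
w_0=\int_0^{t_0}\psi_{t_0}(t)P_{d_*(t_0-t)}g(P_{Dt}u_0)\dx t .
\]
As $t_0\to0$, we have $(P_s-P_{d_*t_0})w_0\to q(u_0)$ uniformly on $K$. So we can fix $t_0<\epsilon$, and then by Lemma~\ref{lem:span}~i) an integer $p\ge2$ and numbers $c_2,\dots,c_p$, such that for all $u_0\in K$
\begin{equation}\label{q0}
\sup_{t\le3t_0}\|P_{Dt}u_0-u_0\|<\epsilon,\qquad\|q_0-q(u_0)\|<\epsilon,\qquad\text{where }\ q_0=\sum_{m=2}^pc_m\Delta^mP_{d_*t_0}w_0 .
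\end{equation}
The remaining parameter is $0<\tau<\min(1,t_0/3)$. All Landau symbols below refer to $\tau\to0$ and are uniform in $u_0\in K$. Set
\[
\ell=\tau^{p+2},\qquad\eta=\ell^2,\qquad t_j=2t_0+(j-1)\tau\quad(j=1,\dots,4),
\]
and define
\begin{align*}
X(y)&=-\delta\sin(y/\delta+\theta)\cos(y/\delta+\theta),\\
B(v)&=\log(1/\eta)\big(\psi_\tau(v-t_1)-\psi_\tau(v-t_3)\big),\\
A(v)&=\ell\sum_{m=2}^pc_m(d_1-d_*)^{-m}\psi_\tau^{(m-1)}(v-t_2).
\end{align*}
Then $\int A=0$, $A=O(\tau^2)$ and $A''=O(1)$. We use the program of length $t_4$ given by
\[
f_1=B(v)X(u_1)+A(v),\qquad f_2=\dots=f_N=0,\qquad f_{N+1}=1+\ell\psi_{t_0}(v)g(u).
\]

\emph{Step 2: The lag.} Write $v=t+\ell w$. Then $\partial_tw=d_*\Delta w+\psi_{t_0}(v)g(u)$ and $w(0)=0$, so $w=O(1)$. For small $\tau$ we thus have $|v-t|<\tau/4$, which gives ii) of Definition~\ref{def:att}. It also shows that $\psi_{t_0}(v)$ acts only for $t<t_0$, that $B(v)$ acts only during $]t_1,t_2[$ and $]t_3,t_4[$, and that $A(v)$ acts only during $]t_2,t_3[$. Hence $u(t)=P_{Dt}u_0$ for $t\le t_1$, and
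\begin{equation}\label{lag}
w(t_0)=w_0+O(\ell),\qquad w(t)=P_{d_*(t-t_0)}w(t_0)\quad\text{for }t\ge t_0.
\end{equation}
In particular $\nabla w$ and $\Delta w$ are $O(1)$ on $[t_1,t_4]$.

\emph{Step 3: Compression loses no information.} Let $\beta(v)=\int_0^vB$ and $S(v,z)=\Fl^X_{\beta(v)}(z)$. We have $0\le\beta\le\log(1/\eta)$ and $|X'|\le1$, and consecutive zeros of $X$ have distance $\pi\delta/2$. Therefore
\begin{equation}\label{Sbounds}
\partial_zS\ge\eta,\qquad|S(v,z)-z|\le2\delta .
\end{equation}
Suppose that $y=S(v,z)$ solves
\begin{equation}\label{free}
\partial_ty=d_1\Delta y+B(v)X(y),\qquad\partial_\nu y=0,
\end{equation}
on $[t',t'']\subset[t_1,t_4]$, and that $z(t')$ lies within $o(1)$ of a compact subset of $\mathcal C(\Om)$ independent of $\tau$. We claim that
\begin{equation}\label{frozen}
\sup_{t'\le t\le t''}\|z(t)-z(t')\|=o(1).
\end{equation}
For $c\in\R$ set $\zeta(t)=c+t-t'$ and $Y=S(v,\zeta)$. Then $\partial_\nu Y=0$. The identities $\partial_vS=B(v)X(S)$, $X(S)=X(\zeta)\partial_zS$ and $\partial_tv=d_*\Delta v+1$ give
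\begin{multline*}
\partial_tY-d_1\Delta Y-B(v)X(Y)\\
=\partial_zS\Big[1+X(\zeta)\Big((d_*-d_1)\ell B(v)\Delta w-d_1\ell^2\big(B'(v)+B(v)^2X'(Y)\big)|\nabla w|^2\Big)\Big].
\end{multline*}
Since $\ell\le\tau^4$ and $\tau B,\tau^2B'=O(\log(1/\tau))$, the square bracket is $1+o(1)$, uniformly in $c$. So $Y$ is a supersolution of \eqref{free} for small $\tau$.

Now fix $\epsilon'>0$ and $x\in\Om$, and take $c=z(t',x)+\epsilon'$. By equicontinuity there is $\rho>0$, independent of $x$ and of small $\tau$, with $z(t')\le c$ within distance $\rho$ of $x$. The difference $e=y-Y$ satisfies $\partial_te-d_1\Delta e\le\|B\|_\infty|e|$. At time $t'$ it is $O(1)$ by \eqref{Sbounds}, and it is non-positive within distance $\rho$ of $x$. The comparison principle and the Gaussian bound of Theorem~\ref{th:heat} yield
\[
e(t,x)\le\exp(3\tau\|B\|_\infty)\,\big(P_{d_1(t-t')}\max(e(t'),0)\big)(x)\le C\eta^{-C}\exp\big(-\rho^2/(C\tau)\big).
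\]
The right-hand side is $o(\eta)$, because $\eta$ is a power of $\tau$. By \eqref{Sbounds}, $z(t,x)\le c+3\tau+o(1)$. The lower bound follows in the same way with $c=z(t',x)-\epsilon'$ and $\zeta=c-(t-t')$. As $\epsilon'$ was arbitrary, \eqref{frozen} holds.

\emph{Step 4: Reading the lag.} Let $\tilde y=S(v,\tilde z)$ solve \eqref{free} on $[t_1,t_3]$ with $\tilde y(t_1)=u_1(t_1)$. By \eqref{frozen}, $\tilde z(t)=u_1(t_1)+o(1)$. On $[t_1,t_2]$ we have $u_1=\tilde y$. On $[t_2,t_3]$ we have $B(v)=0$, so $u_1=\tilde y+\mathcal I$ with
\[
\mathcal I(t)=\int_{t_2}^tP_{d_1(t-t')}A(t'+\ell w(t'))\dx t'=O(\tau^3).
\]
Expand $A(t+\ell w)=A(t)+\ell A'(t)w+O(\eta)$. The first term does not contribute to $\mathcal I(t_3)$, since $\int A=0$. Set $r(t)=d_1(t_3-t)+d_*(t-t_0)$, so that $r'=d_*-d_1$ and $r(t)=d_*t_0+O(\tau)$. By \eqref{lag} and $m$ integrations by parts,
\begin{align*}
\mathcal I(t_3)&=\eta\sum_{m=2}^p\frac{c_m}{(d_1-d_*)^m}\int_{t_2}^{t_3}\psi_\tau^{(m)}(t-t_2)P_{r(t)}w(t_0)\dx t+O(\eta\tau)\\
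&=\eta\sum_{m=2}^pc_m\int_{t_2}^{t_3}\psi_\tau(t-t_2)\Delta^mP_{r(t)}w(t_0)\dx t+O(\eta\tau)=\eta\,(q_0+o(1)).
\end{align*}

\emph{Step 5: Amplification.} At time $t_3$ we have $S(v,\cdot)=\sigma:=\Fl^X_{\log(1/\eta)}$ at every point of $\Om$. This map satisfies $\tan(\sigma(z)/\delta+\theta)=\eta\tan(z/\delta+\theta)$, whence
\[
\alpha_\eta:=\eta/\sigma'=\alpha+\eta^2(1-\alpha).
\]
Differentiation in $\mu$ shows that $\sigma^{-1}(\sigma(z)+\eta\mu)=\Fl^{\alpha_\eta}_\mu(z)$ for $\mu\in\R$. Writing $u_1=S(v,z)$, we obtain from Step 4
\[
z(t_3)=\sigma^{-1}\big(\sigma(\tilde z(t_3))+\mathcal I(t_3)\big)=\Fl^\alpha_{q_0}(u_1(t_1))+o(1).
\]
The main term ranges over a compact set independent of $\tau$, so \eqref{frozen} applies on $[t_3,t_4]$. At time $t_4$ we have $\beta(v)=0$, and thus $u_1(t_4)=\Fl^\alpha_{q_0}(u_1(t_1))+o(1)$.

The other species only diffuse. By \eqref{q0} we conclude that $\|u(t_4)-\Phi(u_0)\|\le C\epsilon+o(1)$, with $C$ depending only on $\delta$ and $\max_K\|q\|$. Finally, \eqref{Sbounds}, $0\le\alpha\le1$ and the formulas for $\tilde z$, $\mathcal I$ and $z$ give $\|u(t)-u_0\|\le2\delta+\|q(u_0)\|+2\epsilon+o(1)$ for all $t\le t_4$. Since $t_4<3\epsilon$ and $\epsilon$ was arbitrary, the lemma follows.
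\end{proof}

\subsection{Realization of all heat expressions}
Evaluating a general heat expression directly would require many auxiliary fields. We generate it by Lie brackets instead.

\begin{proposition}\label{prop:all}
Every vector field in $\overline\A^N$ is realizable.
\end{proposition}
\begin{proof}
Let $e_1$ be the first unit vector. Apply Lemma~\ref{lem:gadget} with $hg$ in place of $g$, for $\theta=0$ and $\theta=\pi/2$, and compose the two maps. Since $\cos^2+\sin^2=1$, for fixed $\delta$ the result is $u+h(P_s-I)g(u)e_1+O(h^2)$ on any ball, and it is $(0,2\delta+O(|h|))$-attainable. As $\delta$ is arbitrary, $(P_s-I)g(u)e_1$ is realizable. By Lemma~\ref{lem:calc}, so is $P_s(g(u))e_1$. For smooth $\phi:\R\to\R$,
\[
\big[P_s(g(u))e_1,\ \phi(u_1)e_1\big]=\phi'(u_1)P_s(g(u))e_1-P_s\big(\phi(u_1)\partial_1g(u)\big)e_1 .
\]
Hence
\begin{equation}\label{edge}
\varphi(u_1)P_s(g(u))e_1\quad\text{is realizable for all smooth }\varphi,g\text{ and all }s>0.
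\end{equation}

A \emph{tree} $\mathcal T$ has vertices $0,\dots,m$, where each $i\ge1$ has a parent $\pi(i)<i$ and a weight $s_i>0$. For a smooth kernel $k:(\R^N)^{m+1}\to\R^N$ define the tree field
\[
X_{\mathcal T}[k](u)(x_0)=\int_{\Omega^m}k(u(x_0),\dots,u(x_m))\prod_{i=1}^mp_{s_i}(x_{\pi(i)},x_i)\dx x_1\cdots\dx x_m .
\]
It is smooth with derivatives bounded on bounded sets, and locally uniform convergence of kernels implies uniform convergence of the fields on bounded sets. Every field whose components are polynomial heat expressions is a finite sum of tree fields, since a product joins two trees at their roots and $P_s$ adds a new root. By Lemma~\ref{lem:calc}~i) it suffices to realize all tree fields. We use induction on $m$. The case $m=0$ is Lemma~\ref{lem:calc}~iv).

Suppose that all fields on $\mathcal T$ are realizable. Let $\mathcal T_j$ arise from $\mathcal T$ by attaching a leaf of weight $s$ at the vertex $j$. Denote the kernel variables by $z_0,\dots,z_m$, the variable of the new leaf by $z_*$, and the first component of $z_i$ by $\zeta_i$. For a kernel $k$ on $\mathcal T$, a smooth scalar $g=g(z_*)$ and $\epsilon>0$, the fields
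\[
X_\theta=X_{\mathcal T}\big[\epsilon\,k\sin(\zeta_j/\epsilon+\theta)\big],\qquad Y_\theta=\cos(u_1/\epsilon+\theta)P_s(g(u))e_1
\]
are realizable, by hypothesis and by \eqref{edge}. In their bracket every term carries a factor $\epsilon$, unless the derivative falls on an oscillating factor. Thus, uniformly on bounded sets,
\begin{align*}
DX_\theta\cdot Y_\theta&=X_{\mathcal T_j}\big[kg\cos^2(\zeta_j/\epsilon+\theta)\big]+O(\epsilon),\\
-DY_\theta\cdot X_\theta&=X_{\mathcal T_0}\big[k_1g\sin(\zeta_0/\epsilon+\theta)\sin(\zeta_j/\epsilon+\theta)\,e_1\big]+O(\epsilon).
\end{align*}
Adding the brackets for $\theta=0$ and $\theta=\pi/2$, we find a realizable field of the form
\begin{equation}\label{graft}
X_{\mathcal T_j}[kg]+X_{\mathcal T_0}\big[k_1g\cos((\zeta_0-\zeta_j)/\epsilon)\,e_1\big]+O(\epsilon).
\end{equation}
For $j=0$ and $\epsilon\to0$ this shows that $X_{\mathcal T_0}[(k+k_1e_1)g]$ is realizable. The map $k\mapsto k+k_1e_1$ is invertible, and sums of products $kg$ are dense among the kernels. So all fields on $\mathcal T_0$ are realizable. For $j>0$ we can therefore subtract the second term in \eqref{graft} and let $\epsilon\to0$. This realizes $X_{\mathcal T_j}[kg]$, and by density all fields on $\mathcal T_j$.
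\end{proof}

The operations obtained so far take almost no time. To follow a law in real time, we must also keep a state unchanged against diffusion.

\begin{lemma}\label{lem:hold}
For every $T>0$ the identity is $(T,0)$-attainable on every compact $K\subset Z$.
\end{lemma}
\begin{proof}
Given $r>0$, choose $t_0=T/m$ with $\|P_{Dt}u-u\|\le r$ for $u\in K$ and $t\le t_0$. The program $f=(0,1)$ shows that $P_{Dt_0}$ is $(t_0,r)$-attainable. For a spectral projection $\Pi$, the field $G(u)=-(d_n\Delta\Pi u_n)_n$ is realizable by Lemma~\ref{lem:span}~ii) and Proposition~\ref{prop:all}, and
\[
e^{tG}P_{Dt_0}=P_{D(t_0-t)}\Pi+P_{Dt_0}(I-\Pi).
\]
Fix $0<t_1<t_0$. As the threshold of $\Pi$ grows, this operator converges in norm to $P_{D(t_0-t)}$, uniformly for $0\le t\le t_0-t_1$. By Lemmas~\ref{lem:concat} and \ref{lem:calc}~ii), $P_{Dt_1}$ is $(t_0,3r)$-attainable on $K$. Letting $t_1\to0$, the same holds for the identity. Concatenating $m$ copies, the identity is $(T,3r)$-attainable, and $r$ was arbitrary.
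\end{proof}

\section{Universality of physically consistent models}\label{sec:univ}
\subsection{Storing the initial state}
An evolution law need not be a flow. We therefore hide a copy of the initial state in a small oscillation of the observed species, from which it can be read at all later times. The oscillation has to be generated from the state itself, which is why constant states are exceptional.

\begin{lemma}\label{lem:store}
Let $K,\mathcal K\subset Z$ be compact, $M=1+\max_K\|u\|$ and $0<\kappa,\vartheta<1/4$. There are vector fields $E,R\in\overline\A^N$ with the following properties for all $u\in K$.
\begin{enumerate}[label=\roman*)]
\item $e^{tE}u=u+tE(u)$ and $\|E(u)\|\le3\kappa\sqrt{NM}$.
\item Let $z\in\mathcal K+\R^N$ and $u'=R(u+E(u)+z)$. Then $\|u'-u\|\le4\vartheta$, or both $u$ and $u'$ have distance at most $4\vartheta$ from the set of constants $[-M,M]^N$.
\end{enumerate}
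\end{lemma}
\begin{proof}
Choose $s>0$ with $\|P_su-u\|<\vartheta$ on $K$. Then choose a spectral projection $\Pi$ such that $m(u)=P_s\Pi u$ satisfies $\|m(u)-u\|<2\vartheta$ on $K$. Set $V_n=\langle(m_n-\langle m_n\rangle)^2\rangle$. As $\Pi$ has finite rank, there is $\gamma>0$ such that $\max_nV_n\le2\gamma$ implies $\|m-\langle m\rangle\|<\vartheta$. Let $\zeta:\R\to[0,1]$ be smooth, with $\zeta=0$ below $\gamma$ and $\zeta=1$ above $2\gamma$, and set
\[
\omega_n=\frac{\sqrt2\,\zeta(V_n)}{\big(\sum_i\zeta(V_i)^2+\prod_i(1-\zeta(V_i))\big)^{1/2}},\qquad\lambda=\frac12\sum_n\omega_n^2\in[0,1].
\]
Then $\lambda=1$ if $\max_nV_n\ge2\gamma$. For frequencies $k_1,\dots,k_N$ define the carrier
\[
\xi(u)=\sum_{n=1}^N\omega_n(u)\sin(k_nm_n(u)).
\]
We claim that for any compact set of test functions $\phi\in\mathcal C(\Om)$ the frequencies can be chosen so that
\begin{equation}\label{weak}
\int_\Omega\phi\,\xi\quad\text{and}\quad\int_\Omega\phi\,(\xi^2-\lambda)\quad\text{are arbitrarily small, uniformly in $\phi$ and $u\in K$.}
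\end{equation}
Indeed, a non-constant function $\mu$ in the range of $\Pi$ is analytic, so $\nabla\mu\ne0$ almost everywhere. Approximating $\phi$ in $L^1$ by smooth functions compactly supported in $\Omega\cap\{\nabla\mu\neq0\}$ and integrating by parts, we get $\int\phi e^{ik\mu}\to0$ as $k\to\infty$. The same approximation serves all nearby pairs $(\phi,\mu)$, so the convergence is uniform on compact sets of pairs. The functions $m_n(u)$ with $u\in K$ and $V_n\ge\gamma$ form a compact set of non-constant functions, and
\[
\xi^2-\lambda=-\frac12\sum_n\omega_n^2\cos(2k_nm_n)+2\sum_{i<n}\omega_i\omega_n\sin(k_im_i)\sin(k_nm_n).
\]
So \eqref{weak} follows by choosing $k_1,\dots,k_N$ large in this order, and treating $\phi\sin(k_im_i)$ with $i<n$ as a test function when $k_n$ is chosen.

On $K$ we have $1/2\le m_n+M\le2M$. Let $b_n=\sqrt{m_n+M}$, with the square root modified smoothly below $1/2$, and define
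\[
E(u)=\kappa(I-\Pi)\big(\xi(u)b(u)\big),\qquad R(y)_n=\kappa^{-2}P_s\big((y_n-P_\rho y_n)^2\big)-M .
\]
Both fields lie in $\overline\A^N$. Since $E$ depends only on $\Pi u$ and takes values in the kernel of $\Pi$, its flow is $u+tE(u)$. Also $\|\xi b\|\le2\sqrt{NM}$ on $K$.

First choose $\rho>0$ such that $\kappa^{-1}(I-P_\rho)$ is as small as we wish on the compact set $K+\mathcal K$. This operator annihilates constants. Then choose the frequencies by \eqref{weak} such that $\Pi(\xi b)$, $P_\rho(\xi b)$ and $P_s((\xi^2-\lambda)b_n^2)$ are as small as we wish on $K$. This gives i). It also makes $\kappa^{-1}(I-P_\rho)(u+E(u)+z)$ arbitrarily close to $\xi b$, so that we can ensure
\[
\big\|u'-\big(\lambda(P_sm+M\one)-M\one\big)\big\|<\vartheta .
\]
If $\lambda=1$, then $\|u'-u\|\le4\vartheta$, because $\|P_sm-u\|<3\vartheta$. Otherwise $\|m-\langle u\rangle\|<\vartheta$. In that case $u$ is within $3\vartheta$ of $\langle u\rangle$, and $u'$ is within $2\vartheta$ of the constant $\lambda(\langle u\rangle+M\one)-M\one\in[-M,M]^N$.
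\end{proof}

\subsection{Approximation of evolution laws}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d,N\ge1$, and let $d_1,\dots,d_{N+1}>0$ be not all equal. Let $\Psi$ be an evolution law on a compact set $K\subset Z$ which satisfies \eqref{S} and \eqref{H}. Then for every $\epsilon>0$ there is a smooth, bounded and Lipschitz continuous $f$ such that the solutions of \eqref{RD} satisfy
\begin{equation}\label{main}
\|u(t)-\Psi_t(u_0)\|\le\epsilon,\qquad0\le v(t)\le\epsilon\qquad\text{for all }u_0\in K,\ 0\le t\le T.
\end{equation}
If $\Psi$ is non-negative, then \eqref{main} also holds with a physically consistent reaction, which can be chosen as the modification \eqref{mod} of a ReLU network.
\end{theorem}
\begin{proof}
Let $\epsilon<1/4$. After a cut-off, $F$ in \eqref{H} has compact support. Constants in $O(\epsilon)$ depend only on $N$, $T$, $F$ and $M=1+\max_K\|u\|$, so it suffices to prove \eqref{main} with $O(\epsilon)$ in place of $\epsilon$.

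\emph{Step 1: Increments of the law.} Define
\[
W_t(u)=\Psi_t(u)-u-\int_0^tF(t',\langle\Psi_{t'}(u)\rangle)\dx t' .
\]
By Lemmas~\ref{lem:span} and \ref{lem:SW}, $W_t$ satisfies \eqref{S}. By \eqref{H} it vanishes on the constants in $K$. We extend it by zero to $K^*=K\cup[-M,M]^N$. The extension is continuous. It satisfies \eqref{S}, since a constant state is equivalent to no other state.

Choose $h=T/m$ and $t_j=jh$ such that $W_t$, $\Psi_t$ and $F(t,\cdot)$ vary uniformly by at most $\epsilon$ on each $[t_j,t_{j+1}]$. By Lemma~\ref{lem:SW} there are $H_j\in\A^N$ with
\begin{equation}\label{Hj}
\|H_j-(W_{t_{j+1}}-W_{t_j})/h\|<\epsilon\qquad\text{on }K^*,\quad0\le j<m.
\end{equation}
We may precompose $H_j$ with a smooth pointwise truncation which is the identity on $K^*$, and apply $P_s$ with small $s$ to the result. Thus we may assume that the $H_j$ have a common global Lipschitz constant $L\ge1$ and take values in a compact convex set $\mathcal K_0\ni0$.

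\emph{Step 2: A flow which follows the law.} Take $E,R$ from Lemma~\ref{lem:store} with $\mathcal K=T\mathcal K_0$, $\kappa=\epsilon$ and $\vartheta=\epsilon/L$. The fields
\[
G_j(z)=F(t_j,\langle z\rangle)+H_j(R(z))
\]
are bounded and lie in $\overline\A^N$. For $u_0\in K$ let $z(0)=u_0+E(u_0)$ and $z'=G_j(z)$ on $[t_j,t_{j+1}]$. Then $z(t)-z(0)\in\mathcal K+\R^N$ for $t\le T$, so Lemma~\ref{lem:store}~ii) applies to $u'=R(z(t))$. In its first case, $\|H_j(u')-H_j(u_0)\|\le4\epsilon$. In its second case both terms have norm at most $5\epsilon$, because $\|H_j\|<\epsilon$ on $[-M,M]^N$. Together with \eqref{Hj} this gives
\[
z(t)=u_0+\int_0^tF(t',\langle z(t')\rangle)\dx t'+W_t(u_0)+O(\epsilon).
\]
The path $\Psi_t(u_0)$ satisfies the same identity without error term. By Gr\"onwall's inequality, $z(t)=\Psi_t(u_0)+O(\epsilon)$ on $[0,T]$.

\emph{Step 3: The reaction term.} Consider the sequence of maps
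\[
e^E,\ \mathrm{id},\ e^{hG_0},\ \mathrm{id},\ e^{hG_1},\ \dots,\ e^{hG_{m-1}},\ \mathrm{id},
\]
each on the image of $K$ under its predecessors. By Step 2, Proposition~\ref{prop:all} and Lemma~\ref{lem:calc}~ii), each of the flows is $(0,O(\epsilon))$-attainable. By Lemma~\ref{lem:hold}, each identity is $(h,0)$-attainable. Lemma~\ref{lem:concat}, with tolerance $\min(\epsilon,h)$, provides a program of length greater than $T$. At any time $t\le T$ its solution $u(t)$ is within $O(\epsilon)$ of $z(t_j)$ for some $j$ with $|t-t_j|\le2h$. Hence $u(t)=\Psi_t(u_0)+O(\epsilon)$, and $0\le v\le T+1$. Multiplying the unknown $v$ by $\epsilon/(T+1)$ preserves the form of \eqref{RD} and the diffusion coefficients. This proves the first assertion.

\emph{Step 4: Physical consistency.} Let $\Psi\ge0$. The shifted law $u_0+3\epsilon\one\mapsto\Psi_t(u_0)+3\epsilon\one$ satisfies \eqref{S} and \eqref{H}. By Steps 1--3 some program follows it with error less than $\epsilon$. As in Lemma~\ref{lem:concat}, we put the program $(3\epsilon\psi_\tau(v)\one,1)$ in front of it. At time $\tau$ the state is $(P_{D\tau}u_0+3\epsilon\one,\tau)$. For small $\tau$, continuous dependence gives $u_n(t)>\epsilon$ for $\tau\le t\le T$, and $u(t)=\Psi_t(u_0)+O(\epsilon)$ on $[0,T]$. We rescale $v$ as before and call the resulting reaction $f$.

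Let $\chi$ be a transition function vanishing on $[\epsilon,\infty[$. Along our solutions, $f_{N+1}>0$ holds always, $f_n\ge0$ holds up to time $\tau$, and $\chi(u_n)=0$ holds afterwards. So they also solve the system with the modified reaction $\bar f$, which is bounded and Lipschitz continuous because $f$ is.

Finally, ReLU networks $f_\theta$ are Lipschitz continuous and approximate $f$ locally uniformly \cite{LLPS}. By \eqref{mod}, $|\bar f_{\theta,n}-\bar f_n|\le|f_{\theta,n}-f_n|$. Gr\"onwall's inequality with the Lipschitz constant of $\bar f$ shows that the solutions for $\bar f_\theta$ converge to those for $\bar f$, uniformly for $u_0\in K$ and $t\le T$. They are non-negative by quasipositivity.
\end{proof}

\begin{corollary}\label{cor:collapse}
Let $d_1,\dots,d_{N+1}>0$ be not all equal, and let $K\subset Z$ be compact and contain no constant state. For an evolution law $\Psi$ on $K$ the following are equivalent.
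\begin{enumerate}[label=\roman*)]
\item $\Psi$ is a uniform limit of observed parts of RD systems as in Lemma~\ref{lem:SW}, where the number of hidden species and all diffusion coefficients may vary freely along the sequence.
\item $\Psi$ satisfies \eqref{S}.
\item $\Psi$ is a uniform limit of observed parts of systems \eqref{RD} with Lipschitz continuous reactions, one hidden species and the given diffusion coefficients.
\end{enumerate}
\end{corollary}
\begin{proof}
Lemma~\ref{lem:SW} gives i)$\Rightarrow$ii), Theorem~\ref{thm:main} gives ii)$\Rightarrow$iii), and iii)$\Rightarrow$i) is trivial.
\end{proof}

\begin{remark}[The hidden species is needed]\label{rem:zero}
For every $N$, Theorem~\ref{thm:main} fails without $v$. Let $K=[0,3]^N$, $T=1$ and $\Psi_t(c)=c+t^2\one$. A uniform limit of autonomous flows satisfies $\Psi_1(\one)=\Psi_{1/2}(\Psi_{1/2}(\one))$, which is false here. For $N=1$ it also fails for autonomous laws on non-constant data. Limits of scalar RD equations preserve the order of initial states, whereas $\Psi_t(u)=\langle u\rangle+e^t(u-\langle u\rangle)$ does not.
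\end{remark}

\subsection{Consequences for model learning}
Theorem~\ref{thm:main} shows that the class of \cite{HM}, with one additional component, can fit data that come from no RD system at all. For the same reason, a good fit does not reveal the mechanism.

\begin{corollary}\label{cor:D}
Consider an RD system of $N$ species with diffusion coefficients $d_n^\dagger>0$ and a Lipschitz continuous, quasipositive reaction $f^\dagger$. Let $K$ be a compact set of non-negative initial data and $T,\epsilon>0$. For \emph{any} $d_1,\dots,d_N>0$ there is a physically consistent system \eqref{RD} with these coefficients which reproduces all trajectories from $K$ on $[0,T]$ within $\epsilon$, and whose hidden species stays in $[0,\epsilon]$.
\end{corollary}
\begin{proof}
The solution operator is non-negative, satisfies \eqref{S} by Lemma~\ref{lem:SW}, and satisfies \eqref{H} with $F=f^\dagger$. Apply Theorem~\ref{thm:main} with any $d_{N+1}\ne d_1$.
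\end{proof}

The corollary covers infinitely many experiments at once, including those outside a training set. Validation on further initial data from $K$ therefore cannot detect the wrong diffusion coefficients at tolerance $\epsilon$.

\begin{remark}[Conservation of mass]
Exact conservation can be obtained with one more hidden species acting as a solvent. Give it the reaction $-\sum_n\bar f_n$, with the bounded $\bar f$ of Step 4, and a constant initial value above $1+T\|\sum_n\bar f_n\|_\infty$. Then multiply all reactions by a cut-off in the solvent which vanishes at $0$ and equals one on $[1,\infty[$. The resulting system is quasipositive, conserves mass, and has the same observed solutions on $[0,T]$. In contrast, if mass is conserved and \emph{all} hidden species tend to zero at fixed diffusion coefficients, summing the equations gives $\partial_t\sum_n\Psi_n=\Delta\sum_nd_n\Psi_n$ in distributions. So conservation among the observed species carries information on the diffusion coefficients that mass control does not.
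\end{remark}

\subsection{Limitations}
The construction gives no rate and concerns bounded time intervals. Its reaction terms have very large Lipschitz constants, so a fixed bound on $\nabla f$, as promoted by the regularization in \cite{HM,MH}, excludes it. Condition \eqref{H} is sufficient, but we do not claim that it is necessary. The case $d_1=\dots=d_{N+1}$ remains open, since the first-order signal in Step 4 of the proof of Lemma~\ref{lem:gadget} then vanishes.

\section{Conclusions}
One hidden species of vanishing concentration makes physically consistent RD models universal, for any fixed diffusion coefficients that are not all equal. On non-constant data it replaces any number of hidden species, and the only remaining obstruction is the symmetry condition \eqref{S}. For model learning this means that positivity and mass control cost no expressive power at the level of the dynamics. It also means that, when trace species may be present, stable recovery of diffusion coefficients must rest on further information, such as a quantitative bound on the reaction or an exact conservation law.

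\appendix
\section{Proof deferred from Section~\ref{sec:laws}}\label{app:sym}
We prove Proposition~\ref{prop:sym}. The stated isometries commute with the heat semigroup and with pointwise maps, which gives one direction.

For the converse, let $(u,x^1)\sim(u',x^2)$, and let $\mathcal X$ be the disjoint union of two copies of $\Om$. Each $a\in\A$ defines a function on $\mathcal X$, equal to $a(u)$ on the first copy and to $a(u')$ on the second. Let $\mathcal B\subset\mathcal C(\mathcal X)$ be the closed algebra of these functions. It is invariant under $P_t$. We write $x\sim y$ if $\mathcal B$ does not separate $x$ and $y$, and $[x]$ for the class of $x$. A union of classes is called \emph{saturated}. By the Stone-Weierstrass theorem, $\mathcal B$ consists of all continuous functions that are constant on classes. We denote by $\dist$ the length distance on $\mathcal X$, which is infinite between the copies.

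\medskip\noindent\emph{Step 1: Classes are equidistant.} Since $\mathcal B$ is separable, each class $Q$ is the zero set of some $b\ge0$ in $\mathcal B$. The sets $\{b<1/k\}$ form a basis of saturated neighborhoods of $Q$. Apply Theorem~\ref{th:var} to $\max(1/k-b,0)$ and let $k\to\infty$. This shows that $\dist(\cdot,Q)$ is constant on classes. As $x^1\sim x^2$, every class meets both copies. Moreover,
\begin{equation}\label{lift}
\text{if }x\sim y\text{ and }\dist(x,\tilde x)<\infty,\text{ there is }\tilde y\sim\tilde x\text{ with }\dist(y,\tilde y)\le\dist(x,\tilde x).
\end{equation}
Applying \eqref{lift} twice, we see that equivalent pairs of points in any given dense open set are dense among all equivalent pairs.

Let $\mathcal B^\infty=\mathcal B\cap\mathcal C^\infty(\mathcal X)$. For $a\in\mathcal B^\infty$ we have $(P_ta-a)/t\to\Delta a$ at interior points. So $\Delta a$ agrees at equivalent interior points, and by density at all equivalent points. Hence $\mathcal B^\infty$ is closed under $\Delta$, and by the product rule under $(a,b)\mapsto\nabla a\cdot\nabla b$.

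\medskip\noindent\emph{Step 2: For $d\ge2$ the boundary is saturated.} Let $\Gamma$ be the union of all saturated, relatively open subsets of $\partial\mathcal X$. We show that $\Gamma$ meets every component of $\partial\mathcal X$ and is closed, so that $\Gamma=\partial\mathcal X$. By \eqref{lift}, for $a\in\mathcal B$ the ascending slope
\[
\nabla^+a(x)=\limsup_{r\to0}\frac1r\Big(\max_{\dist(x,\tilde x)\le r}a(\tilde x)-a(x)\Big)
\]
is constant on classes. For smooth $a$ it equals $|\nabla a|$, except at boundary points with $\partial_\nu a>0$, where it is the length of the tangential gradient. Thus $\{\partial_\nu a>0\}=\{\nabla^+a<|\nabla a|\}\subset\Gamma$ for $a\in\mathcal B^\infty$.

Suppose that a boundary component misses $\Gamma$. Then $\partial_\nu a=0$ on it for all $a\in\mathcal B^\infty$. Being a compact hypersurface, it has a connected open piece $U$ on which the second fundamental form $\mathrm{II}$ is definite. Since $u$ and $u'$ are non-constant, Lemma~\ref{lem:span}~ii) gives an eigenfunction $\phi\in\mathcal B^\infty$, with $-\Delta\phi=\lambda\phi$ and $\lambda>0$, which does not vanish identically on the copy containing $U$. From $0=\partial_\nu|\nabla\phi|^2=-2\,\mathrm{II}(\nabla\phi,\nabla\phi)$ we see that $\phi$ equals a constant $c$ on $U$. We have $c\ne0$, since otherwise the extension of $\phi$ by zero across $U$ would be an analytic solution.

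With the distance $s$ to the boundary as a coordinate, $\Delta=\partial_s^2+h\partial_s+\Delta_s$, where $\Delta_s$ is tangential and $h=\pm\operatorname{tr}\mathrm{II}\ne0$ on $U$. Any $b\in\mathcal B^\infty$ which is constant on $U$ therefore satisfies
\[
0=\partial_s\Delta b=b_{sss}+hb_{ss}\qquad\text{on }U.
\]
For $b=\phi$ we get $\phi_{sss}=-h\phi_{ss}$, where $\phi_{ss}=-\lambda c\ne0$. For $b=|\nabla\phi|^2=\phi_s^2+O(s^4)$ we get $0=6\phi_{ss}\phi_{sss}+2h\phi_{ss}^2=-4h\phi_{ss}^2$, a contradiction.

To see that $\Gamma$ is closed, fix a small $s>0$ and write $z^s=z-s\nu(z)$ for $z\in\partial\mathcal X$. Let $z\in\Gamma$ and $y\sim z^s$. By Step 1, $\dist(y,\Gamma)=\dist(y,[z])=s$, and this distance is attained at some $z'\in[z]$. As $\Gamma$ is relatively open, a shortest path from $y$ to $z'$ ends with a straight segment normal to the boundary. Followed backwards, it stays in the interior and hence stays straight. So $y=(z')^s$.

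Now let $z\in\overline\Gamma$. By \eqref{lift} and a passage to the limit, $[z]\subset\partial\mathcal X$, and all points of $Q=[z^s]$ have distance $s$ from $\partial\mathcal X$. Let $a=\dist(\cdot,Q)\in\mathcal B$ and $z'\in[z]$. Then $a(z')=s$, and $(z')^s$ is the only point of $Q$ nearest to $z'$. Near $z'$, the function $a$ is thus a minimum of functions $|\cdot-y|$ with $y$ close to $(z')^s$. Their gradients are close to $\nu(z')$. Consequently, in a saturated open neighborhood $O$ of $[z]$, we have $\nabla^+a\ge3/4$ at interior points and $\nabla^+a\le1/2$ at boundary points. So $O\cap\partial\mathcal X$ is saturated, and $z\in\Gamma$.

\medskip\noindent\emph{Step 3: Local congruence.} Let $\mathcal B^\omega$ consist of the functions in $\mathcal B^\infty$ that are analytic in the interior. It contains $P_t\mathcal B$, so it is dense in $\mathcal B$. The dimension of $\{\nabla a(x):a\in\mathcal B^\omega\}$ is constant on classes, as it is determined by the products $\nabla a\cdot\nabla b$. Let $r\ge1$ be its maximum. By analyticity it is attained on a dense open subset of the interior of each copy.

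Let $x\sim y$ be points of this subset in the first and second copy, and choose $a=(a_1,\dots,a_r)$ in $\mathcal B^\omega$ with independent gradients at $x$, hence at $y$. Near $x$ and near $y$, each $b\in\mathcal B^\omega$ is a function of $a$. By \eqref{lift} it is the same function at both points. This applies in particular to $\nabla a_i\cdot\nabla a_j$ and $\Delta a_i$. Thus $a$ is, near both points, a Riemannian submersion onto the same metric $\gamma$. We claim that there is an isometry $g$ of $\R^d$ with $g(x)=y$ and $a\circ g=a$ near $x$.

If $r=d$, then $a$ is a local isometry at both points, and the claim follows.

If $r=1<d$, reparameterize $a$ locally so that $|\nabla a|=1$. Along a normal line of a level set with principal curvatures $\kappa_i$, we have $\Delta a=\sum_i\kappa_i/(1+t\kappa_i)$ at distance $t$. Since $\Delta a$ is a function of $a$, the level sets through $x$ and $y$ have the same constant principal curvatures. By Theorem~\ref{th:geo} they are locally congruent, with matching normals. The claim follows because $a-a(x)$ is the signed distance to them.

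It remains to treat $r=2$ and $d=3$. Let $e$ be a unit tangent field of the fibers of $a$, with dual one-form $e^\flat$, and let $\kappa=\nabla_ee$. The identity $\Delta(b\circ a)=(\Delta_\gamma b)\circ a-\kappa\cdot\nabla(b\circ a)$ shows that $\kappa^\flat=a^*\omega$, with the same one-form $\omega$ at both points. Write
\[
\dx e^\flat=e^\flat\wedge a^*\omega+\mu\,a^*\mathrm{vol}_\gamma .
\]
By Theorem~\ref{th:geo} the curvature of $\gamma$ is $3\mu^2/4$, so $\mu$ is constant along the fibers. Differentiating the last identity then gives $\dx\omega=0$. Write $\omega=-\dx\log\varrho$. The field $\xi=(\varrho\circ a)e$ preserves $a^*\gamma$ and, by Cartan's formula, $e^\flat$. So it is the restriction of a Killing field of $\R^3$.

By analyticity, $\xi$ annihilates $\mathcal B^\omega$ in the whole copy. Its orbit through $x$ therefore stays in $[x]$ as long as it stays in $\Om$, and by Step 2 it never reaches the boundary. Hence the orbit is bounded, and $\xi$ generates a rotation. The same holds at $y$. In the corresponding cylindrical coordinates, $\gamma=\dx\varrho^2+\dx\zeta^2$ with $\varrho=1/|\omega|_\gamma$, at both points. So the two height coordinates $\zeta$ agree up to sign and an additive constant, and matching the coordinates gives $g$.

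\medskip\noindent\emph{Step 4: Conclusion.} We have $b\circ g=b$ near $x$ for all $b\in\mathcal B^\omega$. Let $d\ge2$, and let $U$ be the component of $\Omega\cap g^{-1}(\Omega)$ containing $x$. By analyticity and continuity, $z\sim g(z)$ for $z\in\overline U$. For $z\in\partial U$ one of the points $z,g(z)$ lies on the boundary, so both do by Step 2. Hence $U=\Omega=g(U)$ and $u=u'\circ g$. For $d=1$ the reflected extensions of the functions in $P_t\mathcal B$ are analytic on $\R$. So $P_tu=P_tu'\circ g$ on $\R$, and we let $t\to0$.

By Step 1, the pairs $(x,y)$ just treated accumulate at $(x^1,x^2)$. A subsequence of the corresponding isometries converges to the required one.\qed

\section{Auxiliary results from the literature}\label{app:lit}
The first theorem collects standard facts. See \cite[Chapter 3]{Dav} for the kernel bounds. The remaining statements follow from elliptic regularity, Weyl's law and the spatial analyticity of solutions of the heat equation.

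\begin{theorem}\label{th:heat}
The Neumann heat semigroup is strongly continuous on $\mathcal C(\Om)$ and has a smooth, strictly positive kernel with $P_t1=1$. For $t>0$ its range consists of functions that are smooth on $\Om$ and analytic in $\Omega$. If $\Pi_j$ is the projection onto the eigenspace of the eigenvalue $\lambda_j$, then $P_t=\sum_je^{-\lambda_jt}\Pi_j$ converges absolutely in the operator norm from $\mathcal C(\Om)$ to each $\mathcal C^k(\Om)$. In particular, $P_t$ is compact, and it is analytic in $t>0$ with derivatives $\Delta^mP_t$. Moreover, there is $C>0$ with
\[
\int_{\Omega\cap\{|y-x|\ge\rho\}}p_t(x,y)\dx y\le C\exp\big(-\rho^2/(Ct)\big)\qquad\text{for }x\in\Om,\ \rho>0,\ 0<t\le1 .
\]
\end{theorem}

The next theorem is Varadhan's formula. It follows from the version for Lipschitz Riemannian manifolds in \cite{Nor}, applied to the double of $\Om$.

\begin{theorem}\label{th:var}
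As $t\to0$, $-4t\log p_t(x,y)\to\dist(x,y)^2$ uniformly on $\Om\times\Om$, where $\dist$ is the length distance in $\Om$. Hence $-4t\log P_ta(x)\to\dist(x,\{a>0\})^2$ for continuous $a\ge0$.
\end{theorem}

\begin{theorem}[\cite{LC,ON}]\label{th:geo}
A connected hypersurface in $\R^2$ or $\R^3$ with constant principal curvatures is part of a line, circle, plane, sphere or circular cylinder. For a Riemannian submersion from a flat manifold onto a surface, the curvature of the base is $\frac34|[X,Y]^{\mathrm{vert}}|^2$, where $X,Y$ are orthonormal horizontal fields.
\end{theorem}

\end{document}
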